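# Next-Token Scaling Laws for Percolation Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Critical percolation has been proposed as a model of natural data that explains neural scaling laws. Its predictions concern regression, whereas the best-known empirical laws concern self-supervised cross-entropy. We derive the optimal scaling laws for next-token and masked prediction in the model's continuum limit, treating the coordinates of a data point as tokens. Exactly three tokens obey power laws. Token $k\le 3$ has data exponent $1-k/4$ and model exponent $4/k-1$. For a $k$-gram learner we find the exact prefactor, which depends on the data only through the volume it covers after projection. No other learner improves this prefactor by more than a factor of 2.4. The loss on the fourth token falls doubly logarithmically. On later tokens it falls logarithmically, so the power law appears in perplexity instead.

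## 1. Introduction

The cross-entropy of a language model is well fit by a constant plus power laws in model and dataset size (Kaplan et al., 2020; Hoffmann et al., 2022). Proposed explanations include approximation on a low-dimensional manifold (Sharma & Kaplan, 2022), Zipf-distributed subtasks (Hutter, 2021; Michaud et al., 2023), and hierarchical correlations among tokens (Cagnetta & Wyart, 2024).

Brill (2024) derived the first two structures from percolation on a high-dimensional lattice. The data form clusters of fractal dimension $D=4$, and the $j$th largest has size proportional to $j^{-2}$. For regression, this size distribution gives a model exponent of $1$ and a data exponent of $1/2$. Brill & Ingebretsen Carlson (2026) turned the model into a synthetic regression dataset.

Language models, however, are trained to predict the inputs themselves. Appendix B of Brill (2024) argues that learning a cluster lowers a masked-prediction loss in proportion to the cluster's size, as it does in regression. That leaves open how quickly the distribution of the inputs can be learned. We therefore ask: *what scaling law does the best possible next-token predictor follow on percolation data?* To our knowledge, this question has not been studied.

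The closest mathematical results concern occupied sites. Le Gall & Lin (2015, 2016) showed that a branching random walk with $n$ vertices covers order $n^{k/4}$ sites of $\mathbb Z^k$ for $k\le3$, order $n/\log n$ for $k=4$, and order $n$ for $k\ge5$. The same three regimes appear here. In density estimation, sharp asymptotics are known for smoothness ellipsoids (Efroimovich & Pinsker, 1982) and have been derived for Gaussian field priors (Bialek et al., 1996). Neither setting covers percolation densities, which are non-Gaussian and can vanish on sets of positive volume.

Secs. 2 and 3 define the task and the data. Sec. 4 states the scaling laws, and Sec. 5 discusses them. The proofs are in the appendices.

## 2. Definitions and Assumptions

### 2.1 Data Space

The data space is the torus $\mathbb T^d=(\mathbb R/\mathbb Z)^d$ with $d\ge7$. The population of in-distribution points is a random finite measure $\mu$ whose mean is Lebesgue measure. We write $\mu(\phi)=\int\phi\,d\mu$. The projection of $\mu$ to the first $k$ coordinates is $\mu_k$, so $\mu_0$ is the total mass.

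Given $\mu$, the training set $\Pi$ is a Poisson process with intensity $\mathcal D\mu$. Its expected size is $\mathcal D$.

### 2.2 Self-Supervised Learning

A learner sees $\Pi$ and outputs a conditional density $q$ for coordinates $v+1,\dots,k$ given coordinates $1,\dots,v$. Its loss is $-\mathbb E\int\log q\,d\mu$. The learner knows the law of $\mu$ but not its realization, and has unlimited computation.

Let $\lambda_k$ be the density of $\mathbb E[\mu_k\mid\Pi]$, which exists by Appendix A.2, and define

$$H_k(\mathcal D)=-\mathbb E\int\lambda_k\log\lambda_k. \tag{1}$$

By Gibbs' inequality, the best choice is $q=\lambda_k/\lambda_v$, with loss $H_k-H_v$. The coordinates will be exchangeable, so this covers every masking pattern. The optimal loss on token $k$ is

$$\mathcal L_k(\mathcal D)=H_k(\mathcal D)-H_{k-1}(\mathcal D).$$

A *$k$-gram learner* keeps only the first $k$ coordinates of each training example. We write $\mathcal L_k^{\rm gram}(\mathcal D)$ for its optimal loss on token $k$.

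### 2.3 Model Size

We measure capacity by description length. A *model of size $N$* is a discrete random variable with entropy at most $N$, together with a fixed map from its values to predictors $q$. It may depend on $\mu$ in any way. The infimum of the loss on token $k$ over these models is $\mathcal L_k^{\rm model}(N)$.

## 3. Percolation Model

### 3.1 Setup

Following the experiments of Brill (2024), we use independent Bethe-lattice clusters grown from roots. Following Brill & Ingebretsen Carlson (2026), we embed them as branching random walks. We work directly with their continuum limit, the super-Brownian excursion. This is also the limit of a large critical cluster on a sufficiently high-dimensional lattice (Blanc-Renaudie & Hutchcroft, 2026).

For $b\ge0$, let $\mathbb N^b_y$ be the $\sigma$-finite law of the total occupation measure $\sigma$ of a super-Brownian excursion rooted at $y$. It is characterized as follows (Iscoe, 1986; Le Gall, 1999). For bounded $\phi\ge0$, the function $u(y)=\mathbb N_y^b[1-e^{-\sigma(\phi)}]$ is the unique bounded nonnegative solution of

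$$(b-\nabla^2)u+u^2=\phi. \tag{2}$$

Fix $m>0$, the rescaled distance below the percolation threshold. Take a Poisson process of clusters with intensity $m\,dy\,\mathbb N_y^m$ for $y\in[0,1)^d$. Wrap the clusters around the torus, and let $\mu$ be their sum. With $A=m-\nabla^2$,

$$\mathbb E\,e^{-\mu(\phi)}=\exp\Big(-m\int u\Big),\qquad Au+u^2=\phi. \tag{3}$$

### 3.2 Cluster Properties

We use the following standard facts. The first three follow from Eq. 2.

- **Projection.** Dropping coordinates gives the same model in a lower dimension.
- **Scaling.** Dividing lengths by $r$ and masses by $r^4$ maps $\mathbb N_y^b$ to $r^{-2}\mathbb N_{y/r}^{br^2}$. Thus $D=4$.
- **Sizes.** We have $\mathbb N^b=e^{-b^2|\sigma|/4}\,\mathbb N^0$, and the mass $|\sigma|$ has density $s^{-3/2}/(2\sqrt\pi)$ under $\mathbb N^0$. Hence the $j$th largest cluster has mass asymptotic to $m^2/(\pi j^2)$, the Zipf law of Brill (2024).
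- **Radius.** Clusters have compact support. The measure under $\mathbb N^0_y$ of those reaching farther than $t$ from the root is $Ct^{-2}$ (Le Gall, 1999).
- **Density.** In dimension $k\le3$, $\sigma$ has a continuous density. For $x\ne y$ and $\mathbb N_y^0$-almost every $\sigma$, it is positive at $x$ exactly when $x$ is in the support. This event has measure $C|x-y|^{-2}$ (Le Gall & Lin, 2015, Propositions 1 and 2, building on Sugitani, 1989).

For $k\le3$, let $\rho_k$ be the density of $\mu_k$, and let $V_k$ be the expected volume of $\{\rho_k>0\}$. Define $H_k(\infty)$ and $\mathcal L_k(\infty)$ by using $\rho_k$ in Eq. 1. These are the irreducible losses.

## 4. Neural Scaling Laws

### 4.1 Data Scaling for the First Three Tokens

Write $\int_\xi$ for $\int_{\mathbb R^k}d\xi/(2\pi)^k$, and set

$$\gamma_k=\int_\xi\frac1{2+|\xi|^4},\qquad \gamma_k^-=\int_\xi\frac1{(2+|\xi|^2)^2}.$$

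**Theorem 1.** *For $k=1,2,3$, as $\mathcal D\to\infty$,*

$$\mathcal L_k^{\rm gram}(\mathcal D)=\mathcal L_k(\infty)+(\gamma_kV_k+o(1))\,\mathcal D^{-(1-k/4)},$$

$$\mathcal L_k(\infty)+(\gamma_k^-V_k+o(1))\,\mathcal D^{-(1-k/4)}\le\mathcal L_k(\mathcal D)\le\mathcal L_k^{\rm gram}(\mathcal D).$$

*Moreover, $V_1=V_2=1$ and $0<V_3<1$.*

For example, the excess loss of the best bigram learner is asymptotic to $1/(8\sqrt{2\mathcal D})$ for every $m$.

Intuitively, $\mathcal D$ samples resolve a four-dimensional set down to length $r=\mathcal D^{-1/4}$. Its projection covers about $r^{-k}$ cells, and each cell costs about $1/\mathcal D$ in loss. Near a point with density $\rho$, the density fluctuations have spectrum $2\rho/|\xi|^4$, while the sampling noise has spectrum $\rho/\mathcal D$. Their ratio does not depend on $\rho$, so only the covered volume enters the prefactor. Appendices A–C prove the theorem.

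### 4.2 Data Scaling for Later Tokens

**Theorem 2.** *As $\mathcal D\to\infty$,*

$$H_4(\mathcal D)=-\log\log\mathcal D+O(1),\qquad H_k(\mathcal D)=-\frac{k-4}4\log\mathcal D+O(1)\quad(5\le k\le d).$$

*In particular, predicting $j$ masked coordinates from at least five visible ones has optimal loss $-\frac j4\log\mathcal D+O(1)$.*

For $k\ge4$, the projected data cover a vanishing fraction of the cells, and learning consists of narrowing down which ones. The loss is unbounded below because tokens are continuous. The coefficient $k-4$ is the codimension, as Rényi's (1959) information dimension would suggest. The proof is in Appendix D.

### 4.3 Model Scaling

**Theorem 3.** *For $k=1,2,3$, as $N\to\infty$,*

$$\mathcal L_k^{\rm model}(N)-\mathcal L_k(\infty)\asymp N^{-(4/k-1)}.$$

A training set carries order $\mathcal D^{k/4}$ nats about $\mu_k$ when restricted to the first $k$ coordinates. Appendix E shows that a model needs that many nats, and no more, to match its loss.

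### 4.4 Scaling Regimes

The first three tokens have the following exponents and constants.

| Token | Data exponent | Model exponent | $\gamma_k$ | $\gamma_k/\gamma_k^-$ |
|---|---|---|---|---|
| 1 | $3/4$ | $3$ | $2^{-9/4}$ | $2^{5/4}$ |
| 2 | $1/2$ | $1$ | $2^{-7/2}$ | $\pi/\sqrt2$ |
| 3 | $1/4$ | $1/3$ | $2^{-11/4}/\pi$ | $2^{3/4}$ |

Only the second token has the exponents predicted for regression. Up to $O(1)$, the loss is $-\log\log\mathcal D$ on token 4, $-\frac14\log\mathcal D+\log\log\mathcal D$ on token 5, and $-\frac14\log\mathcal D$ on every later token.

## 5. Discussion

### 5.1 Scaling Language Models

In the percolation model, a cross-entropy of the form "constant plus power law" occurs only when the context has at most two tokens. With a context of five or more tokens, it is the perplexity that follows a power law, $e^{\mathcal L}\asymp\mathcal D^{-1/4}$. These laws are Bayes-optimal, so no architecture can beat them. Carrying the regression exponents over to language modeling therefore requires a further assumption about how tokens relate to data-space coordinates.

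### 5.2 Future Directions

Our theorems concern the continuum limit. With a vocabulary of $L$ values per coordinate, we expect them to apply while $\mathcal D\ll L^4$, but we have not proved a lattice version. For learners that use all $d$ coordinates, Theorem 1 only brackets the prefactor. Its exact value remains open.

## A. Moments, Skeletons, and Excess Loss

We fix $k$ and write $\mu$ for $\mu_k$. Positive constants $c,C$ depend only on $k$ and $m$ and may change between lines. Fourier sums run over $\xi\in2\pi\mathbb Z^k$, and $a=m+|\xi|^2$.

### A.1 Moments

For smooth $\psi$, put $M(\psi)=\mu(A\psi)-m\int\psi$. Let $\phi>0$ be Lipschitz, with solution $u>0$ in Eq. 3. For small $|t|$, the function $u+t\psi$ is the solution for the positive source $\phi+t(A\psi+2u\psi)+t^2\psi^2$. Therefore

$$\mathbb E\exp\big(-\mu(\phi)-t[M(\psi)+2\mu(u\psi)]-t^2\mu(\psi^2)\big)=\mathbb E\,e^{-\mu(\phi)}.$$

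The coefficient of $t^2$ gives

$$\mathbb E\big[(M(\psi)+2\mu(u\psi))^2e^{-\mu(\phi)}\big]=2\,\mathbb E\big[\mu(\psi^2)e^{-\mu(\phi)}\big]. \tag{4}$$

The total mass has all moments, so we may let $\phi\to0$ in the coefficients of $t$, $t^2$ and $t^4$. This gives

$$\mathbb EM=0,\qquad \mathbb EM^2=2\|\psi\|_2^2,\qquad \mathbb EM^4\le12\,\mathbb E[M^2\mu(\psi^2)].$$

Thus $\mathbb E\mu$ is Lebesgue measure, and the Fourier coefficient of $\mu$ at $\xi$ has variance $2/a^2$.

Now let $k\le3$. These variances are summable, so $\rho_k(x)$ is a stationary, $L^2$-continuous field. We write $\rho=\rho_k(0)$. Minkowski's inequality gives $\mathbb E\mu(h)^2\le C\|h\|_1^2$, and Cauchy–Schwarz then gives

$$\mathbb EM(\psi)^4\le C\|\psi\|_2^4. \tag{5}$$

By approximation, $M$ and Eqs. 4 and 5 extend to $\psi\in L^2$. If $A\psi=\delta_0-F$, then $M(\psi)=\rho-\mu(F)-m\int\psi$.

We have $\rho=0$ exactly when no cluster has positive density at the origin. By Sec. 3.2, the clusters rooted at $y$ that do so have measure comparable to $|y|^{-2}$, where $|y|$ is torus distance. This function is integrable for $k=3$ but not for $k\le2$. Since $V_k=\mathbb P(\rho>0)$, we get $V_1=V_2=1$ and $0<V_3<1$.

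### A.2 Skeletons

We use the skeleton decomposition (Evans & O'Connell, 1994; Duquesne & Le Gall, 2002) and verify the version we need. It holds in every dimension, including $d$.

Let $b>m$, $p=(b-m)/2$ and $t=p(m+p)=(b^2-m^2)/4$. The *skeleton* $\mathcal G$ is a branching diffusion with generator $\nabla^2$, started from a Poisson process of intensity $mp$. Each particle splits in two at rate $p$ and dies at rate $m+p$. Let $\nu_0$ be its total occupation measure, and set $\nu=(m\,dy+2\nu_0)/b$.

**Lemma 1.** *Given $\mathcal G$, sum a Poisson process of clusters with intensity $b\,\nu(dy)\,\mathbb N_y^b$. The sum has the law of $\mu$. Given the sum, the death positions in $\mathcal G$ form a Poisson process with intensity $t\mu$.*

*Proof.* Let $\phi,g\ge0$ be smooth, and let $v$ solve Eq. 2. For one initial particle at $y$, put

$$w(y)=\mathbb E\exp\Big(-2\nu_0(v)-\sum_{\text{deaths }x}g(x)\Big).$$

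Conditioning on the first event gives

$$\nabla^2w-2vw+p(w^2-w)+(m+p)(e^{-g}-w)=0.$$

Substitution shows that $u=v+p(1-w)$ solves $Au+u^2=\phi+t(1-e^{-g})$. The joint Laplace functional of the sum and the deaths is $\exp(-m\int u)$. By Eq. 3, this equals $\mathbb E\exp(-\mu(\phi+t(1-e^{-g})))$, as required. ∎

Expanding Eq. 2 to second order gives

$$\mathbb N_y^b[\sigma(\phi)]=(b-\nabla^2)^{-1}\phi(y),\qquad b\int\mathbb N_y^b[\sigma(\phi)^2]\,dy=2\|(b-\nabla^2)^{-1}\phi\|_2^2. \tag{6}$$

Hence $\mathbb E[\mu\mid\mathcal G]$ has density $f=b(b-\nabla^2)^{-1}\nu$. The Fourier coefficient of $\mu-f$ at $\xi$ has variance $2/(b+|\xi|^2)^2$. Taking $t=\mathcal D$ in dimension $d$ shows that $\lambda_k=\mathbb E[f\mid\Pi]$ exists.

### A.3 Excess Loss

Let $\ell(x,y)=x\log(x/y)-x+y$. This function is jointly convex and satisfies $0\le\ell(x,y)\le(x-y)^2/y$. Its expectation over $x$ is minimized when $y$ is the mean of $x$.

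For $k\le3$, stationarity gives

$$\mathcal E_k:=H_k(\mathcal D)-H_k(\infty)=\mathbb E\,\ell(\rho,\lambda_k(0)).$$

Define $\mathcal E_k^{\rm gram}\ge\mathcal E_k$ in the same way, conditioning only on the first $k$ coordinates of $\Pi$. The estimate $(|\Pi|+1)/\mathcal D$ of the total mass shows that $\mathcal E_0^{\rm gram}\le1/\mathcal D$.

The excess loss on token $k$ is $\mathcal E_k-\mathcal E_{k-1}$. For the $k$-gram learner, it lies between $\mathcal E_k^{\rm gram}-\mathcal E_{k-1}^{\rm gram}$ and $\mathcal E_k^{\rm gram}$. Set

$$r=\mathcal D^{-1/4},\qquad\theta=r^{4-k}=r^{-k}/\mathcal D.$$

Theorem 1 thus follows from the two claims

$$\mathcal E_k^{\rm gram}/\theta\to\gamma_kV_k,\qquad\liminf\mathcal E_k/\theta\ge\gamma_k^-V_k. \tag{7}$$

## B. Upper Bound for the First Three Tokens

We show that $\limsup\mathcal E_k^{\rm gram}/\theta\le\gamma_kV_k$. We use a Wiener filter where the density is large and a positive kernel where it is small.

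### B.1 Two Estimators

Define

$$W=2\mathcal D(A^2+2\mathcal D)^{-1}\delta_0,\qquad\psi_W=A(A^2+2\mathcal D)^{-1}\delta_0,$$

$$R=(1+r^2A)^{-1}\delta_0,\qquad K=(1+r^2A)^{-2}\delta_0,\qquad\psi_K=r^2(R+K).$$

For $F\in\{W,K\}$, we have $A\psi_F=\delta_0-F$. The estimator $\hat\rho_F=\Pi(F)/\mathcal D+m\int\psi_F$ has error

$$\hat\rho_F-\rho=S(F)-M(\psi_F),\qquad S(F)=\Pi(F)/\mathcal D-\mu(F).$$

Summing Fourier coefficients shows that $\|F\|_\infty$, $\|F\|_2^2$ and $\|R\|_2^2$ are $O(r^{-k})$, and that $\|\psi_F\|_2^2=O(\theta)$. Given $\mu$, the fourth moment of $S(F)$ is $3\mu(F^2)^2/\mathcal D^2+\mu(F^4)/\mathcal D^3$. Together with Eq. 5, this gives

$$\mathbb E(\hat\rho_F-\rho)^4\le C\theta^2. \tag{8}$$

On $\mathbb R^3$, the kernels of $(z-\nabla^2)^{-1}$ and its square are $e^{-\sqrt z|x|}/(4\pi|x|)$ and $e^{-\sqrt z|x|}/(8\pi\sqrt z)$. The kernels on $\mathbb T^k$ come from integrating out $3-k$ coordinates and periodizing. Taking $z=m+r^{-2}$ gives

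$$K(x+x')\ge cK(x)\ \text{ for }|x'|\le2r,\qquad K\ge cr^{-k}\ \text{ on }|x|\le r,\qquad R\le CK\ \text{ on }|x|>r. \tag{9}$$

For $z=m+i\sqrt{2\mathcal D}$, the first kernel has real part $\psi_W$ and imaginary part $-W/\sqrt{2\mathcal D}$, and it decays exponentially on the scale $r$. Hence $\|\psi_W\|_1=O(r^2)$, and $h_W=W^2/\mathcal D+2\psi_W^2$ concentrates at the origin. By Parseval's identity,

$$\int h_W=\sum_\xi\frac2{a^2+2\mathcal D}\sim2\gamma_k\theta.$$

Thus $\mu(h_W)/\theta\to2\gamma_k\rho$ in $L^2$.

Fix $\delta,\eta\in(0,1)$. We estimate $\rho$ by $\hat\rho_W$ when $\hat\rho_W\ge\delta$, and by $\hat\rho_K+\eta\theta$ otherwise. Write $Y=\mu(K)$ and $\hat Y=\Pi(K)/\mathcal D$.

### B.2 High Density

Let $Z=(\hat\rho_W-\rho)/\sqrt\theta$, and fix a smooth $\phi>0$. In Eq. 4, the term $\mu(u\psi_W)$ is $O(r^2)=o(\sqrt\theta)$ in $L^2$. Since $\mathbb E[S(W)^2\mid\mu]=\mu(W^2)/\mathcal D$, we obtain

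$$\mathbb E[Z^2e^{-\mu(\phi)}]=\theta^{-1}\mathbb E[\mu(h_W)e^{-\mu(\phi)}]+o(1)\to2\gamma_k\,\mathbb E[\rho e^{-\mu(\phi)}].$$

For $s\ge0$, we can approximate $s\rho$ by $\mu(\phi)$ in $L^2$. By Eq. 8, the same limit therefore holds with $e^{-s\rho}$ in place of $e^{-\mu(\phi)}$. The continuity theorem for Laplace transforms gives

$$\mathbb E[Z^2g(\rho)]\to2\gamma_k\,\mathbb E[\rho g(\rho)]$$

for all bounded continuous $g$.

On $\{\hat\rho_W\ge\delta\}$, we have $\ell(\rho,\hat\rho_W)/\theta\le Z^2/\delta$, which is uniformly integrable. Outside an event of vanishing probability, we also have $\rho\ge\delta/2$ and $\ell(\rho,\hat\rho_W)/\theta=(1+o(1))Z^2/(2\rho)$. Taking $g(x)=1/\max(2x,\delta)$ and using $\rho g(\rho)\le\frac12\mathbf 1_{\rho>0}$ shows that this event contributes at most $(\gamma_kV_k+o(1))\theta$.

The event $\{\hat\rho_W<\delta,\ \hat Y\ge2\delta\}$ has vanishing probability, since both estimates converge to $\rho$. On this event the estimate used is at least $2\delta$. By Eq. 8, its contribution is $o(\theta)$.

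### B.3 Low Density

The next lemma shows that the smoothing error shrinks with the local density.

**Lemma 2.** *For every $s>0$, $\ \mathbb E[M(\psi_K)^2e^{-sY}]\le C\theta\,\mathbb E[Ye^{-csY}]$.*

*Proof.* Apply Eq. 4 with $\phi=sK$ and $\psi=\psi_K$. The maximum principle gives $\|u\|_\infty^2\le s\|K\|_\infty\le Csr^{-k}$. By Cauchy–Schwarz,

$$\mu(u\psi)^2\le Csr^{-k}\,Y\mu(\psi^2/K).$$

Also $\mu(\psi^2)\le Cr^{-k}\mu(\psi^2/K)$. By Eq. 9, $\psi^2/K\le Cr^4(K+h)$, where $h=r^kR^2\mathbf 1_{|x|\le r}$ has $\int h\le C$. Absorbing the factor $1+sY$ into the exponential gives

$$\mathbb E[M(\psi)^2e^{-sY}]\le C\theta\,\mathbb E[(Y+\mu(h))e^{-sY/2}].$$

For $|x|,|x'|\le r$, stationarity and the first bound in Eq. 9 give

$$\mathbb E[\rho_k(x)e^{-sY/2}]\le\mathbb E[\rho_k(x')e^{-csY}].$$

Averaging over $x'$ and using $K\ge cr^{-k}$ bounds the left side by $C\,\mathbb E[Ye^{-csY}]$. Integrating against $h(x)$ finishes the proof. ∎

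The remaining event lies in $\{\hat Y<2\delta\}$. Since $\psi_K\ge0$, its contribution is at most

$$3\eta\theta+3\,\mathbb E\left[\frac{M(\psi_K)^2+S(K)^2}{\hat Y+\eta\theta};\ \hat Y<2\delta\right]. \tag{10}$$

Assume $2\theta\le\delta$. On this event,

$$\frac1{\hat Y+\eta\theta}\le e^3\int_{1/\delta}^\infty e^{-s(\hat Y+\eta\theta)}\,ds.$$

Put $s'=\min(s,1/\theta)$. Because $K/\mathcal D\le C\theta$, we have

$$\mathbb E[e^{-s\hat Y}\mid\mu]=\exp\big(-\mathcal D\mu(1-e^{-sK/\mathcal D})\big)\le e^{-cs'Y}.$$

Tilting by $e^{-s\hat Y}$ makes $\Pi$ a Poisson process with intensity $\mathcal De^{-sK/\mathcal D}\mu$. Under the tilt, $S(K)$ has variance at most $C\theta Y$ and mean at most $Cs'\theta Y$ in absolute value. Therefore

$$\mathbb E[S(K)^2e^{-s\hat Y}\mid\mu]\le C\theta Ye^{-cs'Y}.$$

Combining these bounds with Lemma 2, Eq. 10 is at most

$$3\eta\theta+C\theta\,\mathbb E\int_{1/\delta}^\infty Ye^{-cs'Y-s\eta\theta}\,ds\le3\eta\theta+\frac{C\theta}\eta\,\mathbb E\big[\min(Y/\theta,1)\,e^{-cY/\delta}\big]. \tag{11}$$

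The last step splits the integral at $s=1/\theta$.

We claim that $\mathbb E[\min(Y/\theta,1);\rho=0]\to0$. For $k\le2$, the event has probability zero. For $k=3$, Sec. 3.2 shows that on this event no cluster has the origin in its support. The expectation is therefore at most

$$m\int_{\mathbb T^3}\mathbb N_y^m\big[\min(\sigma(K)/\theta,1);\ 0\notin\operatorname{supp}\sigma\big]\,dy.$$

Since $K(x)/\theta\le Cr^{-4}e^{-|x|/r}\le C|x|^{-4}$, the integrand tends to zero and is dominated by

$$\mathbf 1\{\text{radius}>|y|/2\}+\min(C|\sigma||y|^{-4},1).$$

This has $\mathbb N_y^m$-integral at most $C|y|^{-2}$, which is integrable over $\mathbb T^3$. Dominated convergence proves the claim.

Finally, $Y\to\rho$ in probability, so Eq. 11 and Appendix B.2 give

$$\limsup\mathcal E_k^{\rm gram}/\theta\le\gamma_kV_k+3\eta+\frac C\eta\,\mathbb E[e^{-c\rho/\delta};\rho>0].$$

Letting $\delta\to0$ and then $\eta\to0$ proves the upper bound.

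## C. Lower Bounds for the First Three Tokens

We reveal a skeleton to the learner. What remains unknown is then a sum of many independent small clusters, which is locally Gaussian.

### C.1 Gaussian Windows

Fix $\beta>0$, and take the skeleton $\mathcal G$ with $b=\beta r^{-2}$. Divide lengths by $r$ and masses by $r^4$, and call the rescaled objects $\tilde\mu$ and $\tilde\Pi$. Then $\tilde\Pi$ has intensity $\tilde\mu$. Given $\mathcal G$, the rescaled clusters have intensity

$$\theta^{-1}\beta\,\tilde\nu(dy)\,\mathbb N_y^\beta,\qquad\tilde\nu(\phi)=r^{-k}\nu(\phi(\cdot/r)).$$

For $\phi\in C_c^\infty(\mathbb R^k)$, we have

$$\theta\tilde\mu(\phi)\to\rho\int\phi,\qquad\tilde\nu(\phi)\to\rho\int\phi\qquad\text{in }L^2. \tag{12}$$

The first limit is the $L^2$-continuity of $\rho_k$. For the second, Appendix A.2 shows that $\tilde\nu(\phi)$ is the conditional mean of $\theta\tilde\mu(\phi-\nabla^2\phi/\beta)$ given $\mathcal G$. By Eq. 6, the expected conditional variance is $O(\theta)$.

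Place $\lfloor1/(rw)\rfloor^k$ disjoint cubic windows of side $w>4$ in the rescaled torus. Let $Q$ be the one centered at the origin. The *core* of a window consists of its points farther than $\sqrt w$ from its boundary. Write $Q'$ for the core of $Q$.

Call a cluster *hidden* if its root lies in a core and its radius is at most $\sqrt w$. Let $\mathcal H$ consist of $\mathcal G$ and all clusters that are not hidden. Given $\mathcal H$, the hidden clusters in different windows are independent Poisson processes. Define an operator $\Gamma$ on $L^2(Q)$ by

$$\langle\phi,\Gamma\phi\rangle=\beta\int_{Q'}\mathbb N_y^\beta\big[\sigma(\phi)^2;\ \text{radius}\le\sqrt w\,\big]\,dy.$$

For $\phi\in C_c^\infty(Q)$, put

$$U(\phi)=\sqrt\theta\,\big(\tilde\mu(\phi)-\mathbb E[\tilde\mu(\phi)\mid\mathcal H]\big),\qquad U'(\phi)=\sqrt\theta\,\big(\tilde\Pi(\phi)-\tilde\mu(\phi)\big).$$

Along any sequence $\mathcal D\to\infty$, we realize these constructions on one probability space with a common $\mu$.

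**Lemma 3.** *Fix a finite-dimensional space of test functions. Every sequence has a subsequence along which, almost surely, the conditional law of $U$ given $\mathcal H$ converges to the centered Gaussian law with covariance $\rho\Gamma$. If $\Pi$ and $\mathcal H$ are independent given $\mu$, the convergence is joint with that of $U'$ to an independent centered Gaussian with covariance $\rho\,\mathrm{Id}$.*

*Proof.* The conditional log-characteristic function of $U(\phi)$ is

$$\beta\int_{Q'}\theta^{-1}\,\mathbb N_y^\beta\big[e^{i\sqrt\theta\sigma(\phi)}-1-i\sqrt\theta\sigma(\phi);\ \text{radius}\le\sqrt w\,\big]\,\tilde\nu(dy).$$

Since $\mathbb N^\beta[|\sigma|^3]<\infty$, the integrand converges uniformly in $y$ to its quadratic term, which is continuous in $y$. By Eq. 12, $\tilde\nu$ converges vaguely to $\rho\,dy$ almost surely along a subsequence. This proves the first claim.

Given $\mu$, the log-characteristic function of $U'(\phi)$ is $-\frac12\theta\tilde\mu(\phi^2)+O(\sqrt\theta\cdot\theta\tilde\mu(|\phi|^3))$. By Eq. 12, this differs from the $\mathcal H$-measurable quantity $-\frac12\tilde\nu(\phi^2)$ by a term tending to zero in $L^1$. Along a further subsequence, the conditional expectation of the absolute difference tends to zero almost surely. Joint convergence follows. ∎

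### C.2 Unrestricted Learners

Take $\beta>2$, and use the skeleton in all $d$ coordinates. For large $\mathcal D$, we have $(b^2-m^2)/4\ge\mathcal D$. By Lemma 1, the full training set can then be taken to be an independent thinning of the death positions. It adds no information about $\mu$ to $\mathcal H$.

Let $\phi\in C_c^\infty(Q)$ be a probability density. Put $X=\theta\tilde\mu(\phi)$ and $\bar X=\mathbb E[X\mid\mathcal H]$. Stationarity, joint convexity of $\ell$, and optimality of conditional means give

$$\mathcal E_k\ge\mathbb E\,\ell(X,\bar X).$$

Here $X=\bar X+\sqrt\theta\,U(\phi)$, and $\bar X\to\rho$ in $L^2$. When $\rho>0$, along a subsequence,

$$\theta^{-1}\ell(\bar X+\sqrt\theta x,\bar X)\to x^2/(2\rho)$$

locally uniformly in $x$. Lemma 3 and Fatou's lemma yield

$$\liminf\mathcal E_k/\theta\ge\tfrac12V_k\langle\phi,\Gamma\phi\rangle.$$

As $w\to\infty$, Eq. 6 shows that the right side tends to $V_k\int_\xi|\hat\phi(\xi)|^2(\beta+|\xi|^2)^{-2}$. Letting $\phi\to\delta_0$ and $\beta\to2$ proves the second claim of Eq. 7.

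### C.3 $k$-Gram Learners

Now let $\Pi$ be the projected training set, sampled independently of $\mathcal H$ given $\mu$. Let $I(\mathcal D)=I(\mu;\Pi)$ be their mutual information. Conditional independence gives

$$I(\mathcal D)\ge I(\mu;\Pi\mid\mathcal H)\ge\lfloor1/(rw)\rfloor^k\,I(\tilde\mu|_Q;\tilde\Pi|_Q\mid\mathcal H).$$

Given $\mathcal H$, the variable $U$ is a function of $\tilde\mu|_Q$, and $U+U'$ is a function of $\tilde\Pi|_Q$. Mutual information is lower semicontinuous under weak convergence of joint laws (Posner, 1975). On $\{\rho>0\}$, the factor $\rho$ cancels from the mutual information of the Gaussian limit in Lemma 3. Applying Fatou's lemma and then enlarging the space of test functions gives

$$\liminf\frac{I(\mathcal D)}{\mathcal D^{k/4}}\ge\frac{V_k}{2w^k}\log\det(1+\Gamma).$$

To evaluate the determinant, regard $Q$ as a torus. Define $\Gamma^{\rm per}\succeq\Gamma$ by allowing all roots in $Q$ and all radii, with clusters wrapped around $Q$. By Eq. 6, its eigenvalues are $2/(\beta+|\xi|^2)^2$ for $\xi\in(2\pi/w)\mathbb Z^k$.

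The traces of both operators, divided by $w^k$, tend to $\int_\xi2/(\beta+|\xi|^2)^2$. For $\Gamma^{\rm per}$, this is a Riemann sum. For $\Gamma$, it follows from Eq. 6 and monotone convergence, because

$$\operatorname{tr}\Gamma=\beta\,|Q'|\,\mathbb N^\beta_0\big[\|d\sigma/dx\|_2^2;\ \text{radius}\le\sqrt w\,\big].$$

Consequently,

$$\log\det(1+\Gamma)\ge\log\det(1+\Gamma^{\rm per})-\operatorname{tr}(\Gamma^{\rm per}-\Gamma)=\log\det(1+\Gamma^{\rm per})-o(w^k).$$

Letting $w\to\infty$ and then $\beta\to0$ gives

$$\liminf\frac{I(\mathcal D)}{\mathcal D^{k/4}}\ge\frac{V_k}2\int_\xi\log\big(1+2|\xi|^{-4}\big)=\frac4k\gamma_kV_k. \tag{13}$$

For the equality, differentiate $\int_\xi\log(1+2t|\xi|^{-4})$, which is proportional to $t^{k/4}$, at $t=1$.

We finish with the standard link between information and risk (Haussler & Opper, 1997; Atar & Weissman, 2012). Poisson processes with intensities $\varepsilon\rho_k$ and $\varepsilon g$ have relative entropy $\varepsilon\int\ell(\rho_k,g)$. The chain rule therefore gives $I(t+\varepsilon)-I(t)\le\varepsilon\,\mathcal E_k^{\rm gram}(t)$. Since $\mathcal E_k^{\rm gram}$ is bounded and nonincreasing,

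$$I(\mathcal D)\le\int_0^{\mathcal D}\mathcal E_k^{\rm gram}(t)\,dt.$$

By Eq. 13 and Appendix B, both sides are asymptotic to $\frac4k\gamma_kV_k\mathcal D^{k/4}$. The monotone density theorem (Bingham et al., 1987, Theorem 1.7.2) allows us to differentiate this relation, because the integrand is monotone. This proves the first claim of Eq. 7 and completes the proof of Theorem 1. ∎

## D. Later Tokens

Let $\Lambda=\log\mathcal D$ for $k=4$, and $\Lambda=\mathcal D^{(k-4)/4}$ for $k\ge5$. We show that $H_k=-\log\Lambda+O(1)$.

### D.1 Lower Bound

Use the $d$-dimensional skeleton whose death positions are $\Pi$, so that $b\sim2\sqrt{\mathcal D}$. With $P_s=e^{s\nabla^2}$, we have $f=\int_0^\infty be^{-bs}P_s\nu\,ds$. Three applications of Jensen's inequality give

$$-H_k\le\mathbb E\int f\log f\le\int_0^\infty be^{-bs}\log\Big(\mathbb E\int(P_s\nu)^2\Big)\,ds.$$

By Appendix A, the Fourier coefficient of $f$ at $\xi$ has variance $2/a^2-2/(b+|\xi|^2)^2$. That of $\nu$ therefore has variance

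$$\frac2{b^2}\left(\frac{(b+|\xi|^2)^2}{a^2}-1\right)\le\frac2{a^2}+\frac4{ab}.$$

Summing separately over $|\xi|^2\le b$ and $|\xi|^2>b$ gives

$$\mathbb E\int(P_s\nu)^2\le C\Lambda\big(1+(bs)^{-k/2}\big).$$

Hence $-H_k\le\log\Lambda+C$.

### D.2 Upper Bound

Choose $n$ with $\frac12\mathcal D^{-1/4}<2^{-n}\le\mathcal D^{-1/4}$, and set $r_i=2^{i-n}$. For $i<n$, let $O_i$ be the union of the dyadic cubes of side $r_i$ that contain a projected training point. Let $O_n=\mathbb T^k$.

The probability $p_i=\mathbb P(x\in O_i)$ does not depend on $x$, and a union bound gives $p_i\le C2^{ik}p_0$. The function

$$g=\sum_{i=0}^n2^{-i-1}\,\mathbf 1_{O_i}/p_i$$

satisfies $\mathbb E\int g\le1$. Since $\ell(\lambda_k,g)\ge0$, keeping only the first nonzero term of $g$ at each point gives

$$H_k\le-\mathbb E\int\log g\,d\mu\le\log p_0+C+C\sum_{i<n}\mathbb E\mu(O_i^c). \tag{14}$$

Let $Q$ be a cube of side $r_i$. Using $xe^{-x}\le1-e^{-x}$, we have

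$$\mathbb E\mu(O_i^c)=r_i^{-k}\,\mathbb E\big[\mu(Q)e^{-\mathcal D\mu(Q)}\big]\le\frac{p_i}{\mathcal Dr_i^k}.$$

By Eq. 3, $p_i\le m\int u$, where $Au+u^2=\mathcal D\mathbf 1_Q$. Integrating this equation gives $\int u^2\le\mathcal Dr_i^k$ and $p_0\le\mathcal Dr_0^k$.

We sharpen the bound on $p_i$ with the test-function method of Baras & Pierre (1984). For smooth $0\le\chi\le1$ vanishing on $Q$,

$$m\int\chi^4u=\int\big(u\nabla^2\chi^4-u^2\chi^4\big)\le C\int\big((\nabla^2\chi)^2+|\nabla\chi|^4\big).$$

The inequality follows by maximizing pointwise over $u$. Applying Cauchy–Schwarz to $\int(1-\chi^4)u$ then gives

$$p_i\le C\int\big((\nabla^2\chi)^2+|\nabla\chi|^4\big)+C\big(\mathcal Dr_i^k\,|\{\chi<1\}|\big)^{1/2}. \tag{15}$$

A cutoff equal to $1$ outside the doubled cube yields $p_i\le C(r_i^{k-4}+\mathcal D^{1/2}r_i^k)$. Hence $\mathbb E\mu(O_i^c)\le C(16^{-i}+\mathcal D^{-1/2})$. Since $n=O(\log\mathcal D)$, the sum in Eq. 14 is bounded.

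For $k\ge5$, we already have $p_0\le\mathcal Dr_0^k\le1/\Lambda$. For $k=4$, center $Q$ at the origin. Let $\chi$ be a fixed smooth function of $\log|x|/\log r_0$ that equals $0$ for $|x|\le r_0$ and $1$ for $|x|\ge\sqrt{r_0}$. Eq. 15 then gives

$$p_0\le\frac C{\log(1/r_0)}+Cr_0\le\frac C\Lambda.$$

In both cases, Eq. 14 gives $H_k\le-\log\Lambda+C$. This proves Theorem 2. ∎

## E. Model Scaling

Let $\mathcal M_k(N)$ be the infimum of $\mathbb E\int\ell(\rho_k,g_Z)$, where $Z$ has entropy at most $N$ and the function $g_Z\ge0$ is determined by $Z$. We first show that $\mathcal M_k(N)\asymp N^{1-4/k}$ for $k=1,2,3$. By Appendix C.3, $I(\mathcal D)\asymp\mathcal D^{k/4}$.

For the lower bound, we follow Yang & Barron (1999). With $\Pi$ independent of $Z$ given $\mu$,

$$I(\mathcal D)\le H(Z)+I(\mu;\Pi\mid Z)\le N+\mathcal D\,\mathbb E\int\ell(\rho_k,g_Z).$$

Taking $\mathcal D$ to be a large constant multiple of $N^{4/k}$ gives $\mathcal M_k(N)\ge cN^{1-4/k}$.

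For the upper bound, we apply the strong functional representation lemma (Li & El Gamal, 2018) to $\mu$ and the projected training set $\Pi$. It provides a random variable $\Omega$, independent of $\mu$, such that $\Pi$ is a function of $(\mu,\Omega)$ and

$$H(\Pi\mid\Omega)\le I(\mathcal D)+\log(I(\mathcal D)+1)+O(1).$$

By Markov's inequality, there is a value of $\Omega$ at which both this entropy and the risk of the $k$-gram posterior mean are at most three times their averages. Fixing that value gives

$$\mathcal M_k(C\mathcal D^{k/4})\le3\,\mathcal E_k^{\rm gram}(\mathcal D)\le C\mathcal D^{k/4-1}.$$

For $k=0$, rounding the total mass up to a multiple of $\varepsilon$ has entropy $\log(1/\varepsilon)+O(1)$ and risk at most $\varepsilon$. Thus $\mathcal M_0(N)\le Ce^{-N}$.

Finally, let $g$ be a nonnegative function of the first $k-1$ coordinates, and let $q$ be a predictor of token $k$. The chain rule for relative entropy gives

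$$\mathbb E\int\ell(\rho_k,gq)=\mathbb E\int\ell(\rho_{k-1},g)+\big(\text{loss of }q-\mathcal L_k(\infty)\big).$$

Every joint model factors in this way, and two models of size $N$ combine into one of size $2N$. Therefore

$$\mathcal M_k(2N)-\mathcal M_{k-1}(N)\le\mathcal L_k^{\rm model}(N)-\mathcal L_k(\infty)\le\mathcal M_k(N).$$

Since $\mathcal M_{k-1}(N)=o(N^{1-4/k})$, Theorem 3 follows. ∎
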